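\documentclass[12pt,reqno]{amsart}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathscr{A}}
\newcommand{\M}{\mathscr{M}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\ve}{\varepsilon}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\diam}{\operatorname{diam}}
\newcommand{\sgn}{\operatorname{sgn}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title[Attractors of Memristive Hindmarsh-Rose Equations]{Dimension, Regularity and Attraction Rates of Attractors for Diffusive Hindmarsh-Rose Equations with Memristors}
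\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We study the diffusive Hindmarsh-Rose equations with a quadratic memristor on a bounded Lipschitz domain of any dimension $n$. Weak solutions with $L^2$ data exist globally and have a global attractor. They are unique if $n\le 6$ or the data are bounded. The attractor obeys explicit pointwise bounds independent of the domain and of the diffusion coefficient $\eta$. Its elements are real analytic in the interior, and smooth up to the boundary if the boundary is smooth. Its fractal dimension is finite and $O(\eta^{-n/2})$ as $\eta\to0$, and this order is exact if the reaction system has a linearly unstable equilibrium. Exponential attractors exist with every rate below the smallest relaxation constant of the three non-diffusing variables. No larger rate is possible, and for $n\ge2$ the limiting rate itself fails for some parameter values.
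\end{abstract}

\maketitle

\section{\textbf{Introduction}}

The three ordinary differential equations of Hindmarsh and Rose \cite{HR} (1984) are among the simplest neuron models that reproduce spiking, bursting and chaotic firing. Propagation along the cell is modeled by letting the membrane potential diffuse. Electromagnetic induction is modeled by coupling the potential to a memristor, the circuit element introduced by Chua \cite{Chua} (1971). You \cite{You} (2022) combined the two effects in the system
\begin{align}
u_t&=\eta\Delta u+au^2-bu^3+v-w+J_e-k_1\varphi(\rho)u,\label{ueq}\\
v_t&=\alpha-\beta u^2-v,\label{veq}\\
w_t&=q(u-u_e)-rw,\label{weq}\\
\rho_t&=u-k_2\rho,\label{req}
\end{align}
for $t>0$ and $x\in\Omega$, where
\begin{equation}\label{bc}
\varphi(\rho)=c+\gamma\rho+\delta\rho^2,\qquad \frac{\partial u}{\partial\nu}=0\ \text{ on }\partial\Omega .
\end{equation}
Here $u$ is the membrane potential, $v$ and $w$ describe the fast and slow ion channels, and $\rho$ is the memristive variable. The constants $c,\gamma,u_e$ are real and all the others are positive. We call the constants other than $\eta$ the \emph{reaction parameters}. Throughout, $\Omega\subset\R^n$ is a bounded Lipschitz domain and $n\ge1$ is arbitrary.

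The main theorem of \cite{You} states that for $n\le3$ there is a global attractor in $E=L^2(\Omega,\R^4)$. For $n=1$ the attractor is also stated to be bounded in $H^2(\Omega)\times L^\infty(\Omega,\R^3)$. The sequel \cite{You2} treats dissipativity and synchronization of networks of such neurons. Without the memristor, Phan and You \cite{PY} constructed an exponential attractor when all three components diffuse. Phan, You and Su \cite{PYS} obtained global attractors for the partly diffusive versions and conjectured that they have finite fractal dimension. The closest general theory is that of Marion \cite{Ma}. It gives attractors and dimension estimates for partly dissipative systems, either under growth conditions or for data valued in a positively invariant region. We know of no earlier result on the dimension or the attraction rate for \eqref{ueq}--\eqref{bc} in $E$.

In this paper we strengthen the theorem of \cite{You} in four ways.

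\emph{Existence.} For every $n$ there is a global attractor $\A$ that attracts all weak solutions, uniformly for data in bounded subsets of $E$. Weak solutions are unique if $n\le6$ or the data are bounded (Theorems \ref{Twp} and \ref{Tga}).

\emph{Regularity.} For every $n$, the elements of $\A$ take values in an explicit rectangle of $\R^4$ determined by the reaction parameters. All four components are continuous on $\overline\Omega$ and real analytic in $\Omega$, although three of them do not diffuse. If $\partial\Omega$ is smooth, $\A$ is bounded in every $C^m(\overline\Omega,\R^4)$ (Theorems \ref{Tga} and \ref{Treg}).

\emph{Dimension.} The fractal dimension of $\A$ is always finite. If the reaction system has a linearly unstable or Turing unstable equilibrium, then for small $\eta$
\[
C_1|\Omega|\,\eta^{-n/2}\le\dim_H\A\le\dim_F\A\le C_2|\Omega|\,\eta^{-n/2}.
\]
The upper bound needs no instability (Theorem \ref{Tdim}). The lower bound applies to the typical parameters listed in \cite{You}, with $c=0$.

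\emph{Rate.} Put $\omega_0=\min\{1,r,k_2\}$. For each $\omega\in(0,\omega_0)$ there is a finite-dimensional exponential attractor with rate $e^{-\omega t}$ (Theorem \ref{Tea}). No compact set attracts faster than $e^{-\omega_0t}$. For $n\ge2$ and certain parameters, no finite-dimensional compact set attracts at the rate $e^{-\omega_0t}$, even though $\A$ is then a single point (Theorem \ref{Topt}).

The proofs do not use the results of \cite{You}, because two steps there need to be replaced. The compactness argument uses the embedding $L^4(\Omega)\hookrightarrow L^2(\Omega)$, which is not compact. The nonlinearity is treated as a locally Lipschitz map from $H^1(\Omega)\times L^2(\Omega,\R^3)$ to $E$, but $\rho^2u$ need not belong to $L^2$.

The main difficulty is that $v,w,\rho$ gain no integrability in finite time, so a solution with unbounded data may never enter an invariant rectangle in the sense of \cite{CCS}. We show that large rectangles nevertheless attract all weak solutions, at a rate as close to $\omega_0$ as we wish. We then build exponential attractors from approximate trajectories in such a rectangle. This avoids the loss of rate in the usual transitivity argument \cite{FGMZ}. Uniqueness comes from an algebraic identity for the memristive term.

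The other tools are classical. The covering lemma follows the methods of quasi-stability and short trajectories \cite{Ch,MP}. The passage from coverings to exponential attractors goes back to \cite{EFNT,EMZ}; see \cite{CS} for a recent account that tracks the rate. Lower bounds through unstable manifolds are due to Babin and Vishik \cite{BV}, and the proof of analyticity adapts the method of estimates on nested balls, as in \cite{Fr}.

Section 2 fixes the setting. Section 3 contains the uniform estimates and well-posedness, Section 4 the covering property, and Section 5 the exponential attractors. Existence and regularity of the global attractor are proved in Section 6. Section 7 gives the dimension bounds and the optimality of the rates.

\section{\textbf{Formulation and Preliminaries}}

We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2(\Omega)$ or $E$. Put $\Omega_T=(0,T)\times\Omega$ and $s_+=\max\{s,0\}$. Completing the square gives $k_1\varphi(\rho)=\sigma^2-c_0$, where
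\[
\kappa=k_1\delta,\qquad \sigma=\sqrt\kappa\,\Big(\rho+\frac{\gamma}{2\delta}\Big),\qquad c_0=k_1\Big(\frac{\gamma^2}{4\delta}-c\Big).
\]
With $g=(u,v,w,\rho)$ and $\mathsf P=\operatorname{diag}(1,0,0,0)$, the system reads
\begin{equation}\label{pb}
g_t=\eta\,\mathsf P\Delta g+F(g),\qquad g(0)=g_0\in E.
\end{equation}
The map $F:\R^4\to\R^4$ is polynomial. Its first component
\[
f(g)=au^2-bu^3+c_0u-\sigma^2u+v-w+J_e
\]
satisfies
\begin{equation}\label{sign}
\sgn(u)f(g)\le-\tfrac b2|u|^3-\sigma^2|u|+C+|v|+|w|.
\end{equation}

\begin{definition}
A \emph{weak solution} of \eqref{pb} on $[0,T]$ is a function $g\in C([0,T];E)$ with $g(0)=g_0$, $u\in L^2(0,T;H^1(\Omega))$ and $u^3,\sigma^2u\in L^1(\Omega_T)$, such that
\[
\frac{d}{dt}\langle g,\zeta\rangle+\eta\langle\nabla u,\nabla\zeta_1\rangle=\int_\Omega F(g)\cdot\zeta\,dx
\]
in the sense of distributions on $(0,T)$ for all $\zeta\in(H^1\cap L^\infty)(\Omega,\R^4)$. A weak solution on an unbounded interval is one on each compact subinterval.
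\end{definition}

The components $v,w,\rho$ of a weak solution are given in terms of $u$ by variation of constants. Since $f(g)$ is only integrable, we need the following version of the standard chain rule.

\begin{lemma}\label{Lch}
Let $y\in C([0,T];L^2)\cap L^2(0,T;H^1)$ solve $y_t-\eta\Delta y=h\in L^1(\Omega_T)$ with the Neumann condition, in the above sense. Let $\Psi$ be nondecreasing, Lipschitz and piecewise $C^1$, with $\Psi(0)=0$, and put $\Phi(s)=\int_0^s\Psi$. If $(h\Psi(y))_+\in L^1(\Omega_T)$, then $h\Psi(y)\in L^1(\Omega_T)$ and, for $0\le s\le t\le T$,
\[
\int_\Omega\Phi(y(t))+\eta\int_s^t\!\!\int_\Omega\Psi'(y)|\nabla y|^2=\int_\Omega\Phi(y(s))+\int_s^t\!\!\int_\Omega h\Psi(y).
\]
Moreover $\|y(t)\|_{L^1}\le\|y(0)\|_{L^1}+\|h\|_{L^1(\Omega_T)}$.
\end{lemma}

\begin{proof}
First let $\Psi$ be bounded. The average $y_\ve(t)=\ve^{-1}\int_t^{t+\ve}y$ solves the equation with right side $h_\ve$, and we may test this equation with $\Psi(y_\ve)\in H^1\cap L^\infty$. Along a sequence $\ve\to0$ we have $y_\ve\to y$ in $C_tL^2\cap L^2_tH^1$ and $h_\ve\to h$ in $L^1$. Also $\Psi(y_\ve)\to\Psi(y)$ boundedly almost everywhere and weakly in $L^2_tH^1$. This gives the identity.

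For general $\Psi$, truncate it at height $\ell$ and let $\ell\to\infty$. Monotone convergence applies separately to the positive and negative parts of $h\Psi(y)$. For the last assertion take $\Psi(s)=\max\{-1,\min\{s/\ve,1\}\}$ and let $\ve\to0$.
\end{proof}

For $B\subset E$, let $S(t)B$ be the set of values at time $t$ of all weak solutions on $[0,\infty)$ that start in $B$. Where solutions are unique, $S(t)$ is the usual semiflow. Let $\dist(B,K)=\sup_{x\in B}\inf_{y\in K}\|x-y\|$. The Hausdorff dimension in $E$ is denoted by $\dim_H$. The fractal dimension is
\[
\dim_FK=\limsup_{\ve\to0}\frac{\log N(K,\ve)}{\log(1/\ve)},
\]
where $N(K,\ve)$ is the least number of closed $\ve$-balls of $E$ covering $K$.

\begin{definition}
A \emph{global attractor} is a nonempty compact set $\A\subset E$ such that $S(t)\A=\A$ for $t\ge0$ and $\dist(S(t)B,\A)\to0$ as $t\to\infty$ for every bounded $B\subset E$.

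An \emph{exponential attractor with rate} $\omega$ is a compact set $\M\subset E$ such that $\dim_F\M<\infty$, $S(t)\M\subset\M$, and $\dist(S(t)B,\M)\le C_Be^{-\omega t}$ for $t\geq 0$ and every bounded $B\subset E$.
\end{definition}

Let $0=\mu_1\le\mu_2\le\cdots$ be the Neumann eigenvalues of $-\Delta$, with orthonormal eigenfunctions $\phi_j$, and let $\N(\lambda)=\#\{j:\mu_j\le\lambda\}$. We quote two known results.

\begin{proposition}\label{Pneu}
On a bounded Lipschitz domain the following hold.

\textup{(i)} \cite{NS} $\N(\lambda)\sim c_n|\Omega|\lambda^{n/2}$ as $\lambda\to\infty$, where $c_n>0$ depends only on $n$.

\textup{(ii)} \cite[Section 4.1]{Ni} The Neumann heat semigroup restricts to an analytic $C_0$-semigroup on $C(\overline\Omega)$. For $t>0$ it maps $L^2(\Omega)$ boundedly into a H\"older space $C^{0,\vartheta}(\overline\Omega)$.
\end{proposition}

In particular $\phi_j\in C(\overline\Omega)$, and the Neumann Laplacian on $C(\overline\Omega)$ has compact resolvent and spectrum $\{-\mu_j\}$.

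\begin{proposition}[{\cite[Chapter V, Theorem 3.1]{Te}}]\label{Pvol}
Let $X$ be a compact subset of a Hilbert space and let $S:X\to X$ be continuous and onto. Suppose there are uniformly bounded linear operators $L(x)$ such that $\|Sx'-Sx-L(x)(x'-x)\|=o(\|x'-x\|)$ uniformly for $x,x'\in X$. If $\sup_{x\in X}\|\wedge^mL(x)\|<1$, then $\dim_HX\le m$.
\end{proposition}

\section{\textbf{Uniform Estimates and Well-Posedness}}

We first derive estimates that hold for every weak solution. They are then used to prove existence and uniqueness.

\begin{lemma}\label{Lap}
Every weak solution on $[0,T]$ with $\|g_0\|\le M$ satisfies
\begin{equation}\label{ap}
\sup_{[0,T]}\|g\|^2+\int_0^T\big(\|\nabla u\|^2+\|u\|_{L^4}^4+\|\sigma u\|^2+t\|u\|_{L^6}^6\big)\,dt\le C(T,M).
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{sign}, Lemma \ref{Lch} applies to $u$ with $\Psi(s)=s$. It shows that $u^2,\sigma u\in L^2(\Omega_T)$ and
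\[
\tfrac12\tfrac{d}{dt}\|u\|^2+\eta\|\nabla u\|^2+\tfrac b2\|u\|_{L^4}^4+\|\sigma u\|^2\le C(1+\|g\|^2).
\]
Hence \eqref{veq}--\eqref{req} hold in $L^2(\Omega_T)$. Multiply them by $v,w,\rho$, use $\beta u^2|v|\le\frac b4u^4+Cv^2$, add, and apply Gronwall's lemma. This bounds all terms in \eqref{ap} but the last.

Next take $\Psi(s)=s\min\{s^2,\ell^2\}$. Since $\Psi(u)^2\le|u|^3|\Psi(u)|$, inequality \eqref{sign} gives
\[
f(g)\Psi(u)\le-\tfrac b4|u|^3|\Psi(u)|+C(1+v^2+w^2).
\]
Also $\Phi(u)\le u^4/4$. Apply Lemma \ref{Lch} on $[s,T]$ and let $\ell\to\infty$ to get
$b\int_s^T\|u\|_{L^6}^6\,dt\le\|u(s)\|_{L^4}^4+C$. Integration over $s\in(0,T)$ finishes the proof.
\end{proof}

Let $R_0$ be the unique positive root of
\begin{equation}\label{R0}
p(s)=bs^3-(a+\beta)s^2-\Big((c_0)_++\frac qr\Big)s-\Big(J_e+\alpha+\frac qr|u_e|\Big).
\end{equation}
For $R\ge0$ define the rectangle
\[
Q_R=\Big\{|u|\le R,\ \ |v|\le\alpha+\beta R^2,\ \ |w|\le\frac qr(R+|u_e|),\ \ |\rho|\le\frac R{k_2}\Big\}\subset\R^4,
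\]
and let $\Q_R=\{g\in E:g(x)\in Q_R\text{ a.e.}\}$. This is a closed, bounded and convex subset of $E$.

\begin{theorem}\label{Tbox}
\textup{(i)} If $R\ge R_0$, a weak solution that starts in $\Q_R$ stays in $\Q_R$.

\textup{(ii)} For $0<\omega<\omega_0$ there are $R_\omega\ge R_0$ and $C$, depending only on $\omega$ and the reaction parameters, such that every weak solution satisfies
\[
\dist(g(t),\Q_{R_\omega})\le Ce^{-\omega t}\dist(g_0,\Q_{R_\omega}).
\]
\end{theorem}

\begin{proof}
Fix $R\ge R_0$ and $\omega\in(0,\omega_0)$. Let $\tilde u,\tilde v,\tilde w,\tilde\rho$ be the pointwise distances of $u,v,w,\rho$ from the intervals defining $Q_R$; for example $\tilde u=(|u|-R)_+$. The derivative of $p(s)/s^2$ is at least $b$, so $p(s)\ge bs^2(s-R_0)$ for $s\ge R_0$. Thus, where $|u|\ge R$,
\begin{equation}\label{face}
\sgn(u)f(g)\le-p(|u|)+\tilde v+\tilde w\le-bu^2\tilde u+\tilde v+\tilde w .
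\end{equation}
Apply Lemma \ref{Lch} with $\Psi(s)=\sgn(s)(|s|-R)_+$, and use the corresponding multipliers in \eqref{veq}--\eqref{req}. Since $u^2-R^2\le2|u|\tilde u$, we obtain
\begin{align*}
\tfrac12\tfrac d{dt}\|\tilde u\|^2&\le\int_\Omega(-bu^2\tilde u^2+\tilde u\tilde v+\tilde u\tilde w),&
\tfrac12\tfrac d{dt}\|\tilde v\|^2&\le\int_\Omega(-\tilde v^2+2\beta|u|\tilde u\tilde v),\\
\tfrac12\tfrac d{dt}\|\tilde w\|^2&\le\int_\Omega(-r\tilde w^2+q\tilde u\tilde w),&
\tfrac12\tfrac d{dt}\|\tilde\rho\|^2&\le\int_\Omega(-k_2\tilde\rho^2+\tilde u\tilde\rho).
\end{align*}
Put $\ve=b(1-\omega)/(4\beta^2)$ and $Z=\|\tilde u\|^2+\ve\|\tilde v\|^2+\|\tilde w\|^2+\|\tilde\rho\|^2$. Then $Z$ is comparable to $\dist(g,\Q_R)^2$. Young's inequality gives
\begin{align*}
2\ve\beta|u|\tilde u\tilde v+\tilde u\tilde v&\le\frac b2u^2\tilde u^2+\ve(1-\omega)\tilde v^2+\frac{\tilde u^2}{2\ve(1-\omega)},\\
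(1+q)\tilde u\tilde w+\tilde u\tilde\rho&\le(r-\omega)\tilde w^2+(k_2-\omega)\tilde\rho^2+\Big(\frac{(1+q)^2}{4(r-\omega)}+\frac1{4(k_2-\omega)}\Big)\tilde u^2 .
\end{align*}
As $u^2\tilde u^2\ge R^2\tilde u^2$, it follows that
\[
\tfrac12Z'+\omega Z\le\big(C_\omega-\tfrac b2R^2\big)\|\tilde u\|^2,\qquad
C_\omega=\omega+\frac1{2\ve(1-\omega)}+\frac{(1+q)^2}{4(r-\omega)}+\frac1{4(k_2-\omega)}.
\]
If $Z(0)=0$, Gronwall's lemma gives $Z\equiv0$, which is (i). Since $C_\omega$ does not depend on $R$, the choice $R_\omega=\max\{R_0,\sqrt{2C_\omega/b}\}$ gives (ii).
\end{proof}

From now on the difference of two states is written $\xi=g_1-g_2=(U,V,W,Y)$, and $\bar u=u_1+u_2$. We shall use the inequality $(u_1^3-u_2^3)U\ge\frac34\bar u^2U^2$ and the identity
\begin{equation}\label{id}
\mathcal D:=(\sigma_1^2u_1-\sigma_2^2u_2)U=(\sigma_1u_1-\sigma_2u_2)^2-\kappa\,u_1u_2Y^2 .
\end{equation}
The former gives
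\begin{equation}\label{fd}
(f(g_1)-f(g_2))U\le\big(c_0+a\bar u-\tfrac34b\bar u^2\big)U^2+U(V-W)-\mathcal D .
\end{equation}

\begin{theorem}\label{Twp}
\textup{(i)} For every $g_0\in E$ there is a weak solution on $[0,\infty)$.

\textup{(ii)} Let $R\ge R_0$. If $g_1,g_2$ are weak solutions and $g_2(0)\in\Q_R$, then
\begin{equation}\label{ws}
\|g_1(t)-g_2(t)\|\le e^{C_Rt}\|g_1(0)-g_2(0)\|.
\end{equation}
In particular, the weak solution is unique when $g_0\in L^\infty(\Omega,\R^4)$.

\textup{(iii)} If $n\le6$, the weak solution is unique for every $g_0\in E$, and $g_0\mapsto g$ is continuous from $E$ to $C([0,T];E)$ for each $T$.
\end{theorem}

\begin{proof}
Step 1. We show that if $g^k$ are weak solutions on $[0,T]$ and $g^k(0)\to g_0$ in $E$, then a subsequence converges in $C([0,T];E)$ to a weak solution.

By \eqref{ap}, $u^k$ is bounded in $L^2(0,T;H^1)$ and $f(g^k)$ is bounded in $L^1(\Omega_T)$. So $u^k_t$ is bounded in $L^1(0,T;(H^m)')$ for an integer $m>n/2$. By the Aubin--Lions--Simon lemma \cite[Corollary 4]{Si}, a subsequence of $u^k$ converges to some $u$ in $L^2(\Omega_T)$ and almost everywhere. The $L^6$ bound in \eqref{ap} gives convergence in $L^4((\tau,T)\times\Omega)$ for each $\tau>0$, while $\int_0^\tau\|u^k\|_{L^4}^2\,dt\le C\sqrt\tau$. Hence $u^k\to u$ in $L^2(0,T;L^4)$ and $(u^k)^2\to u^2$ in $L^1(0,T;L^2)$. By variation of constants, $v^k,w^k,\rho^k$ converge in $C([0,T];L^2)$.

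For measurable $G\subset\Omega_T$ we have
\[
\iint_G(\sigma^k)^2|u^k|\le\|\sigma^ku^k\|_{L^2(\Omega_T)}\|\sigma^k\|_{L^2(G)} .
\]
Thus $(\sigma^k)^2u^k$ is uniformly integrable. So is $(u^k)^3$, by the $L^4$ bound. Vitali's theorem gives $f(g^k)\to f(g)$ in $L^1(\Omega_T)$. By the last assertion of Lemma \ref{Lch}, $u^k$ is Cauchy in $C([0,T];L^1)$.

Finally use Lemma \ref{Lch} with $\Psi(s)=\sgn(s)(|s|-\ell)_+$. From \eqref{sign}, \eqref{ap} and $(|s|-\ell)_+\le s^2/\ell$ we get
\[
\|(|u^k(t)|-\ell)_+\|^2\le\|(|u^k(0)|-\ell)_+\|^2+C/\ell .
\]
The right side tends to zero as $\ell\to\infty$, uniformly in $k$ and $t$. Hence $u^k$ is Cauchy in $C([0,T];L^2)$, and the limit $g$ is a weak solution.

Step 2. The Neumann heat semigroup is contractive on $L^\infty$. For bounded data the contraction principle therefore gives a bounded mild solution, on an interval whose length depends only on a bound for $\|g_0\|_{L^\infty}$. It is a weak solution, and it is global by Theorem \ref{Tbox}(i). For $g_0\in E$, approximate by bounded data and use Step 1 with a diagonal argument. This proves (i).

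Step 3. Let $g_1,g_2$ be weak solutions, and suppose that $-\mathcal D\le h$ for some $h\in L^1(\Omega_T)$. By \eqref{fd}, Lemma \ref{Lch} applies to $U$ with $\Psi(s)=s$. We add the estimates for $V,W,Y$. The only nonlinear term in these is $-\beta\bar uUV\le\frac b2\bar u^2U^2+CV^2$, which is absorbed by \eqref{fd}. Therefore
\begin{equation}\label{de}
\|\xi(t)\|^2+2\eta\int_0^t\|\nabla U\|^2\le\|\xi(0)\|^2+C\int_0^t\|\xi\|^2+2\int_0^t\!\!\int_\Omega h .
\end{equation}
In case (ii), $u_2$ and $\sigma_2$ are bounded, and
\[
-\mathcal D=-\sigma_1^2U^2-\sqrt\kappa\,(\sigma_1+\sigma_2)u_2YU\le\tfrac\kappa4u_2^2Y^2+\sqrt\kappa\,|\sigma_2u_2YU|\le C_R|\xi|^2 .
\]
Now \eqref{ws} follows from \eqref{de}.

Step 4. Let $n\le6$ and $\xi(0)=0$. By \eqref{id} we have $-\mathcal D\le h:=\kappa|u_1u_2|Y^2$. Since $Y(t)=\int_0^te^{-k_2(t-s)}U(s)\,ds$ and $H^1(\Omega)\hookrightarrow L^3(\Omega)$,
\[
\int_\Omega h\le\kappa\|u_1\|_{L^6}\|u_2\|_{L^6}\|Y\|_{L^3}^2\le C\,m(t)\int_0^t\|U\|_{H^1}^2,\qquad m(t)=t\,\|u_1\|_{L^6}\|u_2\|_{L^6}.
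\]
By \eqref{ap}, $m\in L^1(0,T)$. So $h$ is integrable and \eqref{de} applies. The function $\Theta(t)=\|\xi(t)\|^2+\int_0^t\|U\|_{H^1}^2$ satisfies $\Theta(t)\le C\int_0^t(1+m)\Theta$, and hence vanishes. Continuous dependence follows from uniqueness and Step 1.
\end{proof}

\section{\textbf{Difference Estimates and the Covering Property}}

For $R\ge R_0$ and any $n$, we now know that $S(t)$ is a continuous semiflow on $\Q_R$. In this section we show that it contracts up to finitely many modes of $u$.

Call $\omega$ \emph{admissible} if $0<\omega\le r$ and $\omega<\min\{1,k_2\}$. Every $\omega\in(0,\omega_0)$ is admissible. For admissible $\omega$ and $R\ge R_0$ put
\begin{equation}\label{Lam}
\Lambda(\omega,R)=\omega+c_0+\frac{(a-\beta_\omega)^2+2\beta_\omega^2}{2b}+\frac{\kappa R^2}{(k_2-\omega)^2},\qquad \beta_\omega=\frac{\beta}{2(1-\omega)},
\end{equation}
and give $\R^4$ the inner product $(\cdot,\cdot)_*$ with norm
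\[
|\xi|_*^2=U^2+\theta_1V^2+\frac1qW^2+\theta_2Y^2,\qquad\theta_1=\frac{b(1-\omega)}{\beta^2},\quad\theta_2=\frac{2\kappa R^2}{k_2-\omega}.
\]
The corresponding equivalent norm on $E$ is $\|\cdot\|_*$.

\begin{lemma}\label{Lone}
Let $\Lambda=\Lambda(\omega,R)$. For points $g_1,g_2\in Q_R$,
\begin{equation}\label{one}
(F(g_1)-F(g_2),\xi)_*+\omega|\xi|_*^2\le\Lambda U^2 .
\end{equation}
Consequently, the difference of two solutions in $\Q_R$ satisfies
\begin{equation}\label{qs}
\frac12\frac d{dt}\|\xi\|_*^2+\omega\|\xi\|_*^2\le\Lambda\|U\|^2-\eta\|\nabla U\|^2\le\sum_j(\Lambda-\eta\mu_j)_+\langle U,\phi_j\rangle^2 .
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{id}, $-\mathcal D\le\kappa R^2Y^2$. The terms in $UW$ cancel, and the coefficient $(\omega-r)/q$ of $W^2$ is nonpositive. By \eqref{fd}, the left side of \eqref{one} is therefore at most
\begin{multline*}
\big(\omega+c_0+a\bar u-\tfrac34b\bar u^2\big)U^2+\big[(1-\theta_1\beta\bar u)UV-\theta_1(1-\omega)V^2\big]\\
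+\big[\theta_2UY-\kappa R^2Y^2\big].
\end{multline*}
The maximum of the first bracket over $V$ is $(\beta_\omega^2/b-\beta_\omega\bar u+\frac b4\bar u^2)U^2$. The maximum of the second over $Y$ is $\kappa R^2(k_2-\omega)^{-2}U^2$. Since $(a-\beta_\omega)\bar u-\frac b2\bar u^2\le(a-\beta_\omega)^2/(2b)$, we obtain \eqref{one}. Integration over $\Omega$ gives \eqref{qs}.
\end{proof}

\begin{lemma}\label{Lcov}
Let $R\ge R_0$, let $\omega'$ be admissible, and let $0<\omega<\omega'$. Take $\Lambda$ and $\|\cdot\|_*$ for the pair $(\omega',R)$. There are $T,C>0$, depending only on $\omega,\omega',R$ and the reaction parameters, with the following property in the norm $\|\cdot\|_*$. If $B\subset\Q_R$ and $\diam B\le2\ve$, then $S(T)B$ is covered by at most
\[
N=\exp\big(C\,\N(\Lambda/\eta)\big)
\]
balls of radius $\frac12e^{-\omega T}\ve$.
\end{lemma}

\begin{proof}
All constants in this proof have the stated dependence. Fix $T$ such that $e^{-\omega'T}\le\theta/16$, where $\theta=e^{-\omega T}$. Let $P$ be the orthogonal projection onto the span of the $m=\N(\Lambda/\eta)$ eigenfunctions with $\eta\mu_j\le\Lambda$. By \eqref{qs}, $\|\xi(t)\|_*\le e^{\Lambda_+t}\|\xi(0)\|_*$ and
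\[
\|\xi(T)\|_*\le\frac\theta{16}\|\xi(0)\|_*+C_1\sup_{[0,T]}\|PU\|,\qquad C_1=1+\sqrt{\Lambda_+/\omega'} .
\]
Since $\|\eta\Delta PU\|\le\Lambda_+\|U\|$ and $f$ is Lipschitz on $Q_R$, we have $\|\partial_tPU\|\le C_2\|\xi(0)\|_*$ on $[0,T]$. Choose an integer $k\ge16C_1C_2T/\theta$ and put $t_i=iT/k$. Then
\begin{equation}\label{sq}
\|\xi(T)\|_*\le\frac\theta8\|\xi(0)\|_*+C_1\max_{1\le i\le k}\|PU(t_i)\| .
\end{equation}
For initial data in $B$, the vectors $(Pu(t_i))_{i=1}^k$ lie in a ball of radius $2e^{\Lambda_+T}\ve$ in a space of dimension $km$, normed by $\max_i\|\cdot\|$. By comparison of volumes, this ball is a union of at most $C_3^{km}$ sets of diameter at most $\theta\ve/(4C_1)$. This splits $B$ into at most $C_3^{km}$ parts. By \eqref{sq}, the image of each part under $S(T)$ has diameter at most $\theta\ve/2$.
\end{proof}

\begin{lemma}\label{Ltime}
For $R\ge R_0$ there is $C$ such that every solution in $\Q_R$ satisfies $\|g(t+\tau)-g(t)\|\le C\tau$ for all $t\ge1$ and $\tau\ge0$.
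\end{lemma}

\begin{proof}
By positive invariance and the triangle inequality, it suffices to treat $t=1$ and $\tau\le1$. As $F(g)$ is bounded, the energy estimate for the linear heat equation with multiplier $tu_t$ gives $\int_{1/2}^2\|g_t\|^2\,dt\le C$. Hence $\|g(s+\tau)-g(s)\|\le C\tau$ for some $s\in[\frac12,1]$. Apply \eqref{ws} to $g(\cdot+\tau)$ and $g$ on $[s,1]$.
\end{proof}

\section{\textbf{Exponential Attractors with Prescribed Rate}}

The projection of a weak solution onto a large rectangle is an approximate trajectory, and its errors decay faster than the rate we want. We therefore cover the endpoints of all such approximate trajectories.

\begin{theorem}\label{Tea}
For every $n\ge1$ and every $\omega\in(0,\omega_0)$, problem \eqref{pb} has an exponential attractor $\M$ with rate $\omega$. It is bounded in $L^\infty(\Omega,\R^4)$, and
\[
\dim_F\M\le1+C\,\N(C/\eta),
\]
where $C$ depends only on $\omega$ and the reaction parameters.
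\end{theorem}

\begin{proof}
Put $\omega'=(\omega+\omega_0)/2$, $R=R_{\omega'}$ and $\Q=\Q_R$. Take $T$, $N$ and $\|\cdot\|_*$ from Lemma \ref{Lcov}, and measure all distances in this norm. Let $\ve_k=e^{-\omega kT}\diam\Q$.

Step 1. Let $B_k$ be the set of endpoints $x_k$ of all sequences $x_0,\dots,x_k\in\Q$ with
\[
\|x_i-S(T)x_{i-1}\|_*\le\ve_i/2,\qquad 1\le i\le k .
\]
Deleting the first point of a sequence shows that $B_{k+1}\subset B_k$. Appending $S(T)x_k$ shows that $S(T)B_k\subset B_{k+1}$.

The set $B_k$ is covered by at most $N^k$ balls of radius $\ve_k$. This is clear for $k=0$. If it holds for $k$, Lemma \ref{Lcov} covers $S(T)B_k$ by at most $N^{k+1}$ balls of radius $\ve_{k+1}/2$. The concentric balls of radius $\ve_{k+1}$ then cover $B_{k+1}$.

Step 2. Choose a $2\ve_k$-net $Z_k\subset B_k$ of $B_k$ with at most $N^k$ points, and put
\[
\M_0=\overline{\bigcup_{k,l\ge0}S(lT)Z_k},\qquad\M=\bigcup_{1\le t\le1+T}S(t)\M_0\subset\Q .
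\]
If $k+l\ge j$, then $S(lT)Z_k\subset B_j$. The sets with $k+l<j$ contain at most $j^2N^j$ points in all. Thus $\M_0$ is covered by $(1+j^2)N^j$ closed balls of radius $\ve_j$. It is therefore compact, and $\dim_F\M_0\le\log N/(\omega T)$.

By \eqref{ws} and Lemma \ref{Ltime}, the map $(t,x)\mapsto S(t)x$ is Lipschitz on $[1,1+T]\times\Q$. Hence $\M$ is compact and $\dim_F\M\le1+\log N/(\omega T)$. Since $S(T)\M_0\subset\M_0$, the set $\M$ is positively invariant.

Step 3. Let $g$ be any weak solution that starts in a bounded set $B$. For $t_0\ge0$, let $x_k$ be the point of $\Q$ nearest to $g(t_0+kT)$. Theorem \ref{Tbox}(ii) and \eqref{ws} give
\[
\|x_k-g(t_0+kT)\|_*+\|x_{k+1}-S(T)x_k\|_*\le C_Be^{-\omega'(t_0+kT)} .
\]
Because $\omega'>\omega$, we can fix $t_0$, depending on $B$ but not on $g$, so that the right side is at most $\ve_{k+1}/2$ for all $k\ge0$. Then $x_k\in B_k$, and $g(t_0+kT)$ is within $3\ve_k$ of $Z_k$. By \eqref{ws},
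\[
\dist(g(t_0+kT+s),\M)\le C\ve_k,\qquad1\le s\le1+T .
\]
This is the required estimate for $t\ge t_0+1$. On $[0,t_0+1]$ it follows from \eqref{ap}.
\end{proof}

\section{\textbf{Existence and Regularity of the Global Attractor}}

A \emph{complete trajectory} is a weak solution defined for all $t\in\R$. If it is bounded in $L^\infty$, variation of constants from time $-\infty$ gives
\begin{equation}\label{mem}
v=\alpha-\beta K_1(u^2),\qquad w=qK_r(u-u_e),\qquad\rho=K_{k_2}u,
\end{equation}
where $K_\lambda y(t)=\int_0^\infty e^{-\lambda s}y(t-s)\,ds$. These formulas pass the regularity of $u$ to the other components.

\begin{theorem}\label{Tga}
For every $n\ge1$, problem \eqref{pb} has a unique global attractor $\A$ in $E$. It is the union of all complete trajectories that are bounded in $E$, and $\A\subset\Q_{R_0}$, where $R_0$ is the positive root of \eqref{R0}.
\end{theorem}

\begin{proof}
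Take $\M$ from Theorem \ref{Tea}. On this compact set $S(t)$ is a continuous semiflow. So $\A=\bigcap_{t\ge0}S(t)\M$ is nonempty, compact and invariant, and it attracts $\M$. For bounded $B$, estimate \eqref{ws} gives
\[
\dist(S(t+\tau)B,\A)\le e^{C\tau}\dist(S(t)B,\M)+\dist(S(\tau)\M,\A).
\]
Let $t\to\infty$ and then $\tau\to\infty$ to see that $\A$ attracts $B$. Two global attractors attract each other and so coincide. By invariance, each point of $\A$ lies on a complete trajectory in $\A$. Conversely, the orbit $B$ of a bounded complete trajectory satisfies $B\subset S(t)B$ for all $t$, so $B\subset\A$.

Let $R=\sup_{g\in\A}\|u\|_{L^\infty}<\infty$. By \eqref{mem}, $\A\subset\Q_R$. Suppose that $R>R_0$. On the faces $|u|=R$ of $Q_R$, inequality \eqref{face} gives $\sgn(u)f\le-p(R)<0$. By continuity there is $R'\in(0,R)$ such that $\sgn(u)f\le-(|u|-R')$ on $Q_R\cap\{|u|\ge R'\}$. Along a complete trajectory in $\A$, Lemma \ref{Lch} yields
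\[
\|(|u(t)|-R')_+\|\le e^{-(t-s)}\|(|u(s)|-R')_+\|,\qquad s\le t.
\]
Letting $s\to-\infty$ gives $|u|\le R'$ on $\A$, which contradicts the definition of $R$.
\end{proof}

\begin{theorem}\label{Treg}
Let $n\ge1$.

\textup{(i)} $\A$ is compact in $C(\overline\Omega,\R^4)$ and bounded in $H^1(\Omega,\R^4)$. Its $u$-projection is bounded in the domain of the Neumann Laplacian in $L^2(\Omega)$.

\textup{(ii)} Every $g\in\A$ is real analytic in $\Omega$. With $d(x)=\min\{\sqrt\eta,\dist(x,\partial\Omega)\}$,
\[
|\partial_x^{\mathbf m}g(x)|\le C^{|\mathbf m|+1}\,|\mathbf m|!\;d(x)^{-|\mathbf m|}
\]
for all multi-indices $\mathbf m$, where $C$ depends only on $n$ and the reaction parameters.

\textup{(iii)} If $\partial\Omega$ is of class $C^\infty$, in particular if $n=1$, then $\A$ is bounded in $C^m(\overline\Omega,\R^4)$ for every $m$.
\end{theorem}

\begin{proof}
Let $g$ be a complete trajectory in $\A$. All bounds below are uniform in $g$.

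Step 1. Since $f(g)$ is bounded, $\|u(t)-e^{\ve\eta\Delta}u(t-\ve)\|_{L^\infty}\le C\ve$. By Proposition \ref{Pneu}(ii), for fixed $\ve$ the functions $e^{\ve\eta\Delta}u(t-\ve)$ lie in a compact subset of $C(\overline\Omega)$. Hence the $u$-projection of $\A$ is equicontinuous on $\overline\Omega$. By \eqref{mem} so are the other projections. As $\A$ is closed in $E$, it is compact in $C(\overline\Omega,\R^4)$.

By Lemma \ref{Ltime} and invariance, $\|u_t\|\le C$ for almost every $t$. By \eqref{ueq}, $u(t)$ is then bounded in the domain of the Neumann Laplacian for almost every $t$, and by weak compactness for every $t$. So $u$ and $u^2$ are bounded in $H^1$, and \eqref{mem} completes the proof of (i).

Step 2. By rescaling $x$ we may assume that $\eta=1$. We use the standard interior gradient estimate for the heat equation. If $y_t-\Delta y=h$ in $\R\times B(x,\ell)$, with $y$ and $h$ bounded there, then
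\begin{equation}\label{grad}
\sup_{t}|\nabla y(t,x)|\le C_n\big(\ell^{-1}\|y\|_{L^\infty}+\ell\,\|h\|_{L^\infty}\big).
\end{equation}
For functions on $\R\times\Omega$, and a number $z>0$ to be chosen, put
\[
[y]_j=\frac1{j!}\max_{|\mathbf m|=j}\big\|d^{\,j}\partial_x^{\mathbf m}y\big\|_{L^\infty(\R\times\Omega)},\qquad |y|_k=\sum_{j=0}^k[y]_j\,z^j .
\]
Leibniz's rule gives $[y_1y_2]_j\le\sum_{i\le j}[y_1]_i[y_2]_{j-i}$, so $|y_1y_2|_k\le|y_1|_k|y_2|_k$. Also $|K_\lambda y|_k\le\lambda^{-1}|y|_k$. By \eqref{mem} there is a polynomial $\mathcal P$, with nonnegative coefficients depending only on the reaction parameters, such that
\begin{equation}\label{maj}
|v|_k+|w|_k+|\rho|_k+|f(g)|_k\le\mathcal P(|u|_k)\qquad\text{for all }k\text{ and }z.
\end{equation}

Suppose that $|u|_k<\infty$, and let $|\mathbf m|=j\le k$. Apply \eqref{grad} to $\partial_x^{\mathbf m}u$ with $\ell=d(x)/(j+2)$. On $B(x,\ell)$ we have $d^{-j}\le(1+\frac1{j+1})^jd(x)^{-j}\le e\,d(x)^{-j}$. Since $d\le1$, we obtain
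\[
[u]_{j+1}\le2eC_n\big([u]_j+[f(g)]_j\big).
\]
Summing over $j$ gives
\[
|u|_{k+1}\le R_0+2eC_nz\,\big(|u|_k+\mathcal P(|u|_k)\big).
\]
Choose $z$ so that $2eC_nz\,(R_0+1+\mathcal P(R_0+1))=1$. As $|u|_0\le R_0$, induction shows that all spatial derivatives exist and that $|u|_k\le R_0+1$ for every $k$. With \eqref{maj} this proves the estimate in (ii) for almost every $t$. It holds for every $t$ because $g$ is continuous in $E$.

Step 3. Let $\partial\Omega$ be smooth. We apply the $L^p$ and Schauder estimates for the Neumann problem \cite[Chapter IV]{LSU} to $u$ multiplied by translates of a cutoff function in time. The $L^p$ estimates, with $p$ large, bound $u$ in the parabolic H\"older space $C^{\ell/2,\ell}(\R\times\overline\Omega)$ with $\ell=\frac12$. For each noninteger $\ell>0$ this space is an algebra on which $K_\lambda$ is bounded. So by \eqref{mem}, a bound for $u$ in it gives bounds for $v,w,\rho$ and $f(g)$ in it. The Schauder estimates then bound $u$ with $\ell+2$ in place of $\ell$. Iteration proves (iii).
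\end{proof}

\section{\textbf{Sharp Dimension Bounds and Optimality of the Rates}}

Let $g_*=(u_*,v_*,w_*,\rho_*)\in\R^4$ be a zero of $F$, and let $\mathsf J=F'(g_*)$. Eliminating the last three components gives
\begin{equation}\label{det}
\det(\lambda-\mathsf J+s\mathsf P)=(\lambda+1)(\lambda+r)(\lambda+k_2)\,(\chi(\lambda)+s),
\end{equation}
where
\[
\chi(\lambda)=\lambda-2au_*+3bu_*^2+k_1\varphi(\rho_*)+\frac{2\beta u_*}{\lambda+1}+\frac q{\lambda+r}+\frac{k_1\varphi'(\rho_*)u_*}{\lambda+k_2}.
\]
Define
\[
I(g_*)=\{s\ge0:\ \mathsf J-s\mathsf P\text{ has an eigenvalue with positive real part}\}.
\]
This set is relatively open in $[0,\infty)$. It is bounded, because $\operatorname{Re}\chi$ is bounded below in the right half-plane. It is nonempty if $g_*$ is linearly unstable for the reaction system ($s=0$) or Turing unstable ($s>0$).

\begin{theorem}\label{Tdim}
Let $n\ge1$ and $\eta>0$. Let $\omega$ be admissible and let $\Lambda=\Lambda(\omega,R_0)$ be given by \eqref{Lam}.

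\textup{(i)} With $C$ depending only on $\omega$ and the reaction parameters,
\[
\dim_F\A\le C\,\N(\Lambda/\eta),\qquad\dim_H\A\le1+\frac1\omega\sum_j(\Lambda-\eta\mu_j)_+ .
\]

\textup{(ii)} For every zero $g_*$ of $F$, we have $\dim_H\A\ge\#\{j:\eta\mu_j\in I(g_*)\}$.

\textup{(iii)} If $I(g_*)\ne\emptyset$ for some $g_*$, there are $C_1,C_2>0$, depending only on $n$ and the reaction parameters, such that
\[
C_1|\Omega|\,\eta^{-n/2}\le\dim_H\A\le\dim_F\A\le C_2|\Omega|\,\eta^{-n/2}
\]
for all $\eta$ below a threshold that may also depend on $\Omega$. The upper bound holds without the assumption on $I(g_*)$.
\end{theorem}

\begin{proof}
Step 1. Apply Lemma \ref{Lcov} with $R=R_0$ and the rates $\omega/2<\omega$. Since $\A=S(T)\A\subset\Q_{R_0}$, induction covers $\A$ by at most $N^k$ balls of radius $e^{-\omega kT/2}\diam\Q_{R_0}$. Hence $\dim_F\A\le2\log N/(\omega T)$, which is the first bound in (i).

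Step 2. Let $g_1,g_2$ be trajectories in $\A$. Let $\hat\xi$ solve the equation linearized along $g_2$, with $\hat\xi(0)=\xi(0)$. As $F'$ and $F''$ are bounded on $Q_{R_0}$, Gronwall's lemma and \eqref{ws} give
\[
\|\xi(1)-\hat\xi(1)\|\le C\int_0^1\big\||\xi|^2\big\|\,dt\le C\,\|\xi(0)\|\sup_{[0,1]}\|\xi\|_{L^\infty}.
\]
By \eqref{ws} and the compactness of $\A$ in $C(\overline\Omega,\R^4)$, the last factor tends to zero with $\|\xi(0)\|$, uniformly on $\A$. Thus $S(1)$ has the differentiability required in Proposition \ref{Pvol}.

Letting $g_1\to g_2$ in \eqref{one} gives $(F'(g)\xi,\xi)_*\le-\omega|\xi|_*^2+\Lambda U^2$ for $g\in Q_{R_0}$ and $\xi\in\R^4$. Let $\xi_1,\dots,\xi_m$ be orthonormal for $\|\cdot\|_*$, with first components $U_i\in H^1$. The trace of the linearized operator on their span is at most
\[
-\omega m+\sum_j(\Lambda-\eta\mu_j)_+\sum_{i=1}^m\langle U_i,\phi_j\rangle^2\le-\omega m+D,\qquad D=\sum_j(\Lambda-\eta\mu_j)_+ ,
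\]
by Bessel's inequality for the unit vectors $(\phi_j,0,0,0)$. By Liouville's formula \cite[Chapter V, Section 2]{Te}, the linearized time-one map multiplies $m$-dimensional volumes by at most $e^{D-\omega m}$. Proposition \ref{Pvol} with $m=\lfloor D/\omega\rfloor+1$ gives the second bound in (i).

Step 3. Let $\mathcal J=\{j:\eta\mu_j\in I(g_*)\}$, which is finite, and assume that it is nonempty. By Proposition \ref{Pneu}(ii), $L=\eta\mathsf P\Delta+\mathsf J$ generates an analytic semigroup on $X=C(\overline\Omega,\R^4)$. Eliminating three components as in \eqref{det}, we see that a number $\lambda$ with $\operatorname{Re}\lambda>0$ is in the spectrum of $L$ exactly when $\chi(\lambda)+\eta\mu_j=0$ for some $j$. There are only countably many such $\lambda$. So we can choose $\lambda_0>0$ such that the line $\operatorname{Re}\lambda=\lambda_0$ misses the spectrum, and each matrix $\mathsf J-\eta\mu_j\mathsf P$ with $j\in\mathcal J$ has an eigenvalue to its right.

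Let $P_+$ and $P_-$ be the spectral projections for the right and left sides of this line. By \cite[Section 1.5]{He} there is $\ve>0$ such that
\[
\|e^{tL}P_+\|\le Ce^{(\lambda_0+\ve)t}\ \ (t\le0),\qquad\|e^{tL}P_-\|\le Ce^{(\lambda_0-\ve)t}\ \ (t\ge0).
\]
The map $G(y)=F(g_*+y)-\mathsf Jy$ vanishes at $0$, and its Lipschitz constant on a ball of $X$ about $0$ tends to zero with the radius. Hence, for small $x\in P_+X$, the equation
\[
y(t)=e^{tL}x-\int_t^0e^{(t-s)L}P_+G(y(s))\,ds+\int_{-\infty}^te^{(t-s)L}P_-G(y(s))\,ds,\qquad t\le0,
\]
is solved by contraction in a small ball for the norm $\sup_{t\le0}e^{-\lambda_0t}\|y(t)\|_X$. The function $g_*+y$ extends forward to a bounded complete trajectory. Therefore $g_*+y(0)\in\A$, and $P_+y(0)=x$.

Let $\Pi$ be the orthogonal projection of $E$ onto $\bigoplus_{j\in\mathcal J}\phi_j\R^4\subset X$. On $X$ it commutes with $L$, hence with $P_+$. Thus $P_+\Pi$ is a bounded projection on $E$ of finite rank at least $\#\mathcal J$. For small $x$ in its range we have $P_+\Pi\,y(0)=\Pi x=x$. So $P_+\Pi(\A-g_*)$ contains a ball of this range. Lipschitz maps do not increase Hausdorff dimension, and (ii) follows.

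Step 4. If $I(g_*)$ is nonempty, it contains an interval $(s_1,s_2]$ with $0<s_1<s_2$. Then (ii) gives $\dim_H\A\ge\N(s_2/\eta)-\N(s_1/\eta)$. This, (i) and Proposition \ref{Pneu}(i) prove (iii).
\end{proof}

Some assumption is needed for the lower bound. For large $c$ the root $R_0$ does not depend on $c$, and $\Lambda(\omega,R)\to-\infty$ as $c\to\infty$ for fixed $\omega$ and $R$. Once $\Lambda(\omega,R_0)\le0$, inequality \eqref{qs} shows that $\A$ is a single point for every $\eta$.

\begin{example}
Take the typical values listed in \cite{You},
\begin{gather*}
a=3,\quad b=1,\quad\alpha=1,\quad\beta=5,\quad J_e=3.2,\quad r=0.002,\quad q=0.008,\\
u_e=-1.6,\quad\gamma=0.4,\quad\delta=0.8,\quad k_1=0.9,\quad k_2=6.5,
\end{gather*}
and $c=0$, since that list gives no value for $c$. The equilibria solve
\[
\Big(1+\frac{0.72}{42.25}\Big)u^3+\Big(2+\frac{0.36}{6.5}\Big)u^2+4u+2.2=0,
\]
which has a root $u_*\in(-0.73,-0.72)$. There $\varphi(\rho_*)<0<\varphi'(\rho_*)$, so
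\[
\chi(0.03)\le0.03+5.98-6.99+0.25<-0.7 .
\]
Since $\chi(\lambda)\to\infty$ as $\lambda\to\infty$, it follows that $[0,0.7]\subset I(g_*)$. Also $R_0<8.7$, the value $\omega=r$ is admissible, and $\Lambda(r,R_0)<7.8$. For every $\Omega$ and $\eta$ we get
\[
\N(0.7/\eta)\le\dim_H\A\le1+500\sum_j(7.8-\eta\mu_j)_+ .
\]
For an axon $\Omega=(0,\ell)$ this gives $0.26\,\ell/\sqrt\eta\le\dim_H\A\le3901+2320\,\ell/\sqrt\eta$.
\end{example}

\begin{remark}
Put $k_1=0$, delete \eqref{req}, and allow a term $d_2\Delta v$ in \eqref{veq}, with $d_2\ge0$ and the Neumann condition. These are the two partly diffusive systems of \cite{PYS}, with constant input current. The proofs of Theorem \ref{Tbox} and Lemmas \ref{Lone} and \ref{Lcov} apply with $\sigma=\kappa=c_0=0$, because the new term has the favorable sign in each estimate. The attractors of \cite{PYS} therefore lie in a rectangle, and Step 1 above shows that they have finite fractal dimension, as conjectured there.
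\end{remark}

The last theorem shows that the range of rates in Theorem \ref{Tea} cannot be enlarged in general.

\begin{theorem}\label{Topt}
\textup{(i)} For every $n$ and all parameter values there is $\ve>0$ such that every nonempty compact $K\subset E$ satisfies
\[
\dist(S(t)\Q_{R_0},K)\ge\ve e^{-\omega_0t},\qquad t\ge0 .
\]

\textup{(ii)} Let $n\ge2$, $r>1$ and $k_2>1$, so that $\omega_0=1$. Suppose that $\alpha+J_e+qu_e/r<0$ and that $c$ is so large that $\Lambda(\frac34,R_0+1)\le0$. Then $\A$ is a single point, but every compact $K\subset E$ with $\dist(S(t)\Q_{R_0+1},K)=O(e^{-t})$ has $\dim_FK=\infty$.
\end{theorem}

\begin{proof}
(i) Let $y$ be one of $v,w,\rho$ whose relaxation constant is $\omega_0$. Take an orthonormal sequence $\psi_k$ with $|\psi_k|\equiv|\Omega|^{-1/2}$. Consider the data whose $y$-component is $\ve\psi_k$ and whose other components vanish. For small $\ve$ they lie in $\Q_{R_0}$. Fix $t$. By variation of constants, \eqref{ap} and $|u|\le R_0$, the sequence $y^k(t)-\ve e^{-\omega_0t}\psi_k$ is bounded in $H^1$. As $K$ is compact, there is a precompact sequence $z_k$ in $L^2$ with
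\[
\|\ve e^{-\omega_0t}\psi_k-z_k\|\le\dist(S(t)\Q_{R_0},K).
\]
Since $\psi_k\rightharpoonup0$, we have $\langle\psi_k,z_k\rangle\to0$, and (i) follows.

(ii) The equilibrium equation for $u$ is a cubic with negative leading coefficient and value $\alpha+J_e+qu_e/r<0$ at $0$. So $F$ has a zero $g_*$ with $u_*<0$. By Theorem \ref{Tga}, $g_*\in Q_{R_0}$, which lies in the interior of $Q_{R_0+1}$. By \eqref{qs}, any two solutions in $\Q_{R_0+1}$ satisfy
\begin{equation}\label{con}
\|\xi(t)\|\le Ce^{-3t/4}\|\xi(0)\| .
\end{equation}
In particular $\A=\{g_*\}$.

On $(-1,0]$ the function $\chi$ is continuous and equals $-2\beta|u_*|/(\lambda+1)+O(1)$. Hence for all large $j$ the matrix $\mathsf J-\eta\mu_j\mathsf P$ has an eigenvalue $\lambda_j\in(-1,0)$ with $1+\lambda_j\sim2\beta|u_*|/(\eta\mu_j)$. Since $n\ge2$, Proposition \ref{Pneu}(i) gives
\begin{equation}\label{div}
\sum_j(1+\lambda_j)=\infty .
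\end{equation}

Fix a finite set $\mathcal J$ of such indices. Let $e_j\in\R^4$ be a unit left eigenvector for $\lambda_j$, and put $\ell_j(y)=\langle y,\phi_je_j\rangle$. This functional is bounded on $L^1$. For small $x\in\R^{\mathcal J}$, let $g_*+y(t;x)$ be the solution in $\Q_{R_0+1}$ with $y(0;x)=\sum_jx_j\phi_je_j$. With $G(y)=F(g_*+y)-\mathsf Jy$ we have
\[
e^{-\lambda_jt}\ell_j(y(t;x))=x_j+\int_0^te^{-\lambda_js}\,\ell_j\big(G(y(s;x))\big)\,ds .
\]
Pointwise, $|G(y)-G(y')|\le C(|y|+|y'|)|y-y'|$. So \eqref{con} gives
\[
\|G(y(s;x))-G(y(s;x'))\|_{L^1}\le Ce^{-3s/2}(|x|+|x'|)\,|x-x'| .
\]
As $e^{-\lambda_js}\le e^s$, the vector of integral terms is $\frac12$-Lipschitz in $x$ on a ball about $0$ that does not depend on $t$. It vanishes at $x=0$. By the contraction principle, the image of $x\mapsto(e^{-\lambda_jt}\ell_j(y(t;x)))_{j\in\mathcal J}$ contains a ball independent of $t$.

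The image of $S(t)\Q_{R_0+1}-g_*$ under $(\ell_j)_{j\in\mathcal J}$ therefore contains an ellipsoid of volume $C^{-1}\exp(t\sum_{\mathcal J}\lambda_j)$. By the assumption on $K$, this image is covered by $N(K,e^{-t})$ balls of radius $Ce^{-t}$. Comparing volumes, we find
\[
N(K,e^{-t})\ge C^{-1}\exp\Big(t\sum_{j\in\mathcal J}(1+\lambda_j)\Big),
\]
with $C$ independent of $t$. Thus $\dim_FK\ge\sum_{\mathcal J}(1+\lambda_j)$ for every $\mathcal J$, and \eqref{div} completes the proof.
\end{proof}

\textbf{Conclusions}. In every space dimension and for all parameter values, the permanent regimes of the memristive Hindmarsh-Rose equations form a finite-dimensional set of functions that are analytic inside the domain and lie in an explicit rectangle. When the reaction system has a linearly unstable equilibrium and $\eta$ is small, the dimension of this set is proportional to the number $|\Omega|\eta^{-n/2}$ of cells of size $\sqrt\eta$ in the domain. The supremum of the rates of exponential attractors is exactly $\min\{1,r,k_2\}$.

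We have not decided whether weak solutions with unbounded data are unique for $n\ge7$; the results on attractors do not depend on this. We have also not determined the optimal dependence of the dimension on the slow parameter $r$, or whether the limiting rate is attained outside the setting of Theorem \ref{Topt}(ii).

\begin{thebibliography}{99}

\bibitem{BV}
A.V. Babin and M.I. Vishik, \emph{Attractors of Evolution Equations}, North-Holland, Amsterdam, 1992.

\bibitem{Chua}
L. Chua, \emph{Memristor -- the missing circuit element}, IEEE Trans. Circuit Theory, \textbf{18} (1971), 507--519.

\bibitem{CCS}
K.N. Chueh, C.C. Conley and J.A. Smoller, \emph{Positively invariant regions for systems of nonlinear diffusion equations}, Indiana Univ. Math. J., \textbf{26} (1977), 373--392.

\bibitem{Ch}
I. Chueshov, \emph{Dynamics of Quasi-Stable Dissipative Systems}, Springer, Cham, 2015.

\bibitem{CS}
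R. Czaja and S. Sonner, \emph{A panoramic view of exponential attractors}, arXiv:2506.10388, 2025.

\bibitem{EFNT}
A. Eden, C. Foias, B. Nicolaenko and R. Temam, \emph{Exponential Attractors for Dissipative Evolution Equations}, Masson, Paris, 1994.

\bibitem{EMZ}
M. Efendiev, A. Miranville and S. Zelik, \emph{Exponential attractors for a nonlinear reaction-diffusion system in $\R^3$}, C. R. Acad. Sci. Paris S\'er. I, \textbf{330} (2000), 713--718.

\bibitem{FGMZ}
P. Fabrie, C. Galusinski, A. Miranville and S. Zelik, \emph{Uniform exponential attractors for a singularly perturbed damped wave equation}, Discrete Contin. Dyn. Syst., \textbf{10} (2004), 211--238.

\bibitem{Fr}
A. Friedman, \emph{On the regularity of the solutions of nonlinear elliptic and parabolic systems of partial differential equations}, J. Math. Mech., \textbf{7} (1958), 43--59.

\bibitem{He}
D. Henry, \emph{Geometric Theory of Semilinear Parabolic Equations}, Lecture Notes in Math. \textbf{840}, Springer, Berlin, 1981.

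\bibitem{HR}
J.L. Hindmarsh and R.M. Rose, \emph{A model of neuronal bursting using three coupled first order differential equations}, Proc. Roy. Soc. London Ser. B, \textbf{221} (1984), 87--102.

\bibitem{LSU}
O.A. Ladyzhenskaya, V.A. Solonnikov and N.N. Ural'tseva, \emph{Linear and Quasilinear Equations of Parabolic Type}, AMS, Providence, RI, 1968.

\bibitem{MP}
J. M\'alek and D. Pra\v{z}\'ak, \emph{Large time behavior via the method of $\ell$-trajectories}, J. Differential Equations, \textbf{181} (2002), 243--279.

\bibitem{Ma}
M. Marion, \emph{Finite-dimensional attractors associated with partly dissipative reaction-diffusion systems}, SIAM J. Math. Anal., \textbf{20} (1989), 816--844.

\bibitem{NS}
Yu. Netrusov and Yu. Safarov, \emph{Weyl asymptotic formula for the Laplacian on domains with rough boundaries}, Comm. Math. Phys., \textbf{253} (2005), 481--509.

\bibitem{Ni}
R. Nittka, \emph{Regularity of solutions of linear second order elliptic and parabolic boundary value problems on Lipschitz domains}, J. Differential Equations, \textbf{251} (2011), 860--880.

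\bibitem{PY}
C. Phan and Y. You, \emph{Exponential attractor for Hindmarsh-Rose equations in neurodynamics}, arXiv:1908.05661, 2019.

\bibitem{PYS}
C. Phan, Y. You and J. Su, \emph{Global attractors for Hindmarsh-Rose equations in neurodynamics}, arXiv:1907.13225, 2019.

\bibitem{Si}
J. Simon, \emph{Compact sets in the space $L^p(0,T;B)$}, Ann. Mat. Pura Appl., \textbf{146} (1987), 65--96.

\bibitem{Te}
R. Temam, \emph{Infinite-Dimensional Dynamical Systems in Mechanics and Physics}, 2nd ed., Springer, New York, 1997.

\bibitem{You}
Y. You, \emph{Global dynamics of diffusive Hindmarsh-Rose equations with memristors}, arXiv:2208.06012, 2022.

\bibitem{You2}
Y. You, \emph{Exponential synchronization of memristive Hindmarsh-Rose neural networks}, arXiv:2209.01946, 2022.

\end{thebibliography}

\end{document}
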